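# A short proof of the exponential turnpike property for generalized linear-quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Guglielmi proved that exponential stabilizability and detectability imply the exponential turnpike property for linear-quadratic problems in Hilbert space with bounded control and observation operators, a coercive control weight, a free terminal state and arbitrary linear terms in the cost. We give a short proof of their theorem, with explicit constants. The squared distance to the turnpike is bounded by a multiple of the sum of two scalar functions. One satisfies a Grönwall inequality forward in time, the other backward. The proof needs no Riccati equation, no weighted spaces and no preliminary bound uniform in the time horizon.

## 1 Introduction

An optimal control problem has the turnpike property when its solutions on long horizons remain near an optimal steady state, except close to the initial and final times. The name comes from the theory of economic growth [6], and the survey [17] describes the later development of the subject. For linear-quadratic (LQ) problems in finite dimension, elementary proofs are available through the spectrum of the Hamiltonian matrix [17] or through flatness [8]. In infinite dimension, exponential estimates have mainly been obtained in two ways.

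The first decouples the optimality system by Riccati theory, as in Porretta and Zuazua [14], Trélat, Zhang and Zuazua [16], and Breiten and Pfeiffer [2]. Li and Guglielmi [13] take this route for a general strongly continuous semigroup and a *generalized* cost, whose linear terms need not come from a tracking problem. Their proof uses the exponential convergence of the differential Riccati equation, a closed range test, decay estimates for two evolution families and a feedback formula.

The second uses exponential weights. Grüne, Schaller and Schiela [10] first bound the solution operator of the inhomogeneous optimality system uniformly in the horizon. They then rescale the unknowns by a weight whose rate is small enough to be treated as a perturbation. Their argument is free of Riccati equations and is the closest to ours. It also covers admissible unbounded control operators, which we do not consider. Yang [18] has recently used weighted energy estimates for dissipative hyperbolic systems with boundary control.

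This paper proves the main theorem of [13], under the same hypotheses, by a more direct argument. We bound the state and the adjoint state by scalar functions $\alpha$ and $\beta$, and denote their pairing by $\varphi$. The theorem then follows by differentiating the two brackets in
$$
\alpha+\beta=(2\alpha-\beta+3\varphi)+(2\beta-\alpha-3\varphi).
$$
This one computation replaces both stages of the weighted method. It gives the pointwise estimate for every horizon at once, and there is no small parameter to choose.

The ingredients have known origins. The monotonicity of $\varphi$ is classical [15], and differential inequalities for such pairings give turnpike estimates in mean field games [3, 4]. Estimating the state by detectability and the adjoint state by stabilizability is common to [10, 13, 14]. The functions $\alpha$ and $\beta$ are norm estimators in the sense of [12]. Strengthening a Lyapunov function by a detectability term is familiar from model predictive control [9], and indefinite Lyapunov functions are a standard tool for dichotomies [5]. Our contribution is the splitting above, which we have not found in the literature.

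Section 2 states the problem and the theorem, Section 3 contains the proof, and Section 4 gives an example.

**Notations.** The spaces $\mathcal H,\mathcal U,\mathcal Y$ are complex Hilbert spaces. We regard them as real Hilbert spaces, so that **$\langle\cdot,\cdot\rangle$ denotes the real part of the inner product**. This changes neither norms nor adjoints. The operator $A$ generates a strongly continuous semigroup $(\mathcal T_t)_{t\ge0}$ on $\mathcal H$. We fix $z\in\mathcal H$, $v\in\mathcal U$ and bounded operators $B,K:\mathcal U\to\mathcal H$ and $C:\mathcal H\to\mathcal Y$. We assume that $\|Ku\|\ge m\|u\|$ for some $m>0$ and all $u\in\mathcal U$.

**Functional framework.** All evolution equations are understood in the mild sense. For $f,h\in L^2(0,T;\mathcal H)$, the equations $\dot y=Ay+f$ and $-\dot q=A^*q+h$ thus mean
$$
y(t)=\mathcal T_ty(0)+\int_0^t\mathcal T_{t-s}f(s)\,ds,\qquad
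q(t)=\mathcal T_{T-t}^*q(T)+\int_t^T\mathcal T_{s-t}^*h(s)\,ds. \tag{1.1}
$$
These functions are continuous. By Fubini's theorem (see Appendix A), for $0\le a\le b\le T$,
$$
\langle y(b),q(b)\rangle-\langle y(a),q(a)\rangle=\int_a^b\big(\langle f,q\rangle-\langle y,h\rangle\big)\,dt. \tag{1.2}
$$
We use three standard facts about strongly continuous semigroups on Hilbert spaces [1, 7].

- The adjoint of a generator generates the adjoint semigroup.
- The generator of an exponentially stable semigroup has a bounded inverse.
- If $S$ is bounded, then $A+S$ is a generator, and a mild solution of $\dot y=Ay+f$ is also a mild solution of $\dot y=(A+S)y+(f-Sy)$.

## 2 Problem setting and results

### 2.1 Mathematical setting

For $T>0$ and $x_0\in\mathcal H$, the generalized LQ problem is
$$
\min_{u\in L^2(0,T;\mathcal U)}\int_0^T\ell(x(t),u(t))\,dt,\qquad \dot x=Ax+Bu,\quad x(0)=x_0, \tag{2.1}
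$$
where
$$
\ell(x,u)=\|Cx\|^2+\|Ku\|^2+2\langle z,x\rangle+2\langle v,u\rangle .
$$
The cost is a continuous quadratic functional of $u$ whose quadratic part is at least $m^2\|u\|_{L^2}^2$. Hence there is a unique optimal pair $(x^*,u^*)$. Lemma 4 will show that $u^*$ has a continuous representative, which is the one we use.

The associated steady state problem is
$$
\min_{(x,u)\in E}\ell(x,u),\qquad E=\{(x,u)\in D(A)\times\mathcal U:\ Ax+Bu=0\}. \tag{2.2}
$$

**Definition 1** (see [13])**.** Problem (2.1) has the *integral turnpike property* at $(x_e,u_e)\in E$ if, for all $x_0\in\mathcal H$ and $0\le a<b\le1$, the mean of $(x^*,u^*)$ over $[aT,bT]$ tends to $(x_e,u_e)$ as $T\to\infty$. It has the *exponential turnpike property* if, in addition, each bounded neighborhood $\mathcal N$ of $x_e$ admits constants $M_{\mathcal N},k>0$ with
$$
\|x^*(t)-x_e\|+\|u^*(t)-u_e\|\le M_{\mathcal N}\big(e^{-kt}+e^{-k(T-t)}\big)
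$$
for all $x_0\in\mathcal N$, $T>0$ and $t\in[0,T]$.

The pair $(A,B)$ is *exponentially stabilizable* if $A+BF$ generates an exponentially stable semigroup for some bounded $F:\mathcal H\to\mathcal U$. The pair $(A,C)$ is *exponentially detectable* if $A+LC$ does so for some bounded $L:\mathcal Y\to\mathcal H$. When both properties hold, we fix $F$, $L$ and constants $N,\omega>0$ such that
$$
\|e^{t(A+BF)}\|\le Ne^{-\omega t},\qquad \|e^{t(A+LC)}\|\le Ne^{-\omega t},\qquad t\ge0. \tag{2.3}
$$

### 2.2 Results

We prove the main theorem of [13] in the following quantitative form.

**Theorem 2.** *Let $(A,B)$ be exponentially stabilizable and $(A,C)$ exponentially detectable. Then (2.2) has a unique minimizer $(x_e,u_e)$. There are a vector $w\in\mathcal H$ and constants $M,k>0$ such that, for all $x_0\in\mathcal H$, $T>0$ and $t\in[0,T]$,*
$$
\|x^*(t)-x_e\|+\|u^*(t)-u_e\|\le M\Big(e^{-kt}\|x_0-x_e\|+e^{-k(T-t)}\|w\|\Big). \tag{2.4}
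$$
*In particular, (2.1) has the exponential turnpike property at $(x_e,u_e)$. The constants $M$ and $k$ depend only on $N,\omega,m$ and the norms of $B,C,K,F,L$.*

## 3 Methods

The hypotheses of Theorem 2 are in force throughout this section. The two lemmas derive the usual first-order conditions. The turnpike estimate itself is proved in Section 3.3.

### 3.1 The optimal steady state

**Lemma 3.** *Problem (2.2) has a unique minimizer $(x_e,u_e)$, and there is $w\in D(A^*)$ such that*
$$
A^*w=C^*Cx_e+z,\qquad B^*w=K^*Ku_e+v. \tag{3.1}
$$

*Proof.* The subspace $E$ is closed in $\mathcal H\times\mathcal U$, because $A$ is closed and $B$ is bounded. On $E$ we have $x=(A+LC)^{-1}(LCx-Bu)$, so the form $\|Cx\|^2+\|Ku\|^2$ is coercive there. Hence $\ell$ has a unique minimizer $(x_e,u_e)$ on $E$, and the functional
$$
\Lambda(x,u)=\langle C^*Cx_e+z,x\rangle+\langle K^*Ku_e+v,u\rangle
$$
vanishes on $E$.

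Put $G=(A+BF)^{-1}$. The Riesz theorem gives $w\in\mathcal H$ with $\langle w,h\rangle=\Lambda(Gh,FGh)$ for all $h\in\mathcal H$. Given $(x,u)\in D(A)\times\mathcal U$, take $h=Ax+Bu$. Then $(x-Gh,\,u-FGh)\in E$, so
$$
\Lambda(x,u)=\Lambda(Gh,FGh)=\langle w,Ax+Bu\rangle .
$$
Taking $u=0$ gives $w\in D(A^*)$ and the first identity in (3.1). Taking $x=0$ gives the second. ∎

### 3.2 The optimality system

**Lemma 4.** *Put $y=x^*-x_e$ and $r=u^*-u_e$. There is $q\in C([0,T];\mathcal H)$ such that*
$$
\dot y=Ay+Br,\qquad -\dot q=A^*q+C^*Cy,\qquad K^*Kr=-B^*q,\qquad q(T)=w. \tag{3.2}
$$
*In particular, $r=-(K^*K)^{-1}B^*q$ is continuous and $\|r(t)\|\le m^{-2}\|B\|\,\|q(t)\|$.*

*Proof.* Let $p$ solve $-\dot p=A^*p+C^*Cx^*+z$ with $p(T)=0$. For $\eta\in L^2(0,T;\mathcal U)$, let $\xi$ solve $\dot\xi=A\xi+B\eta$ with $\xi(0)=0$. The derivative of the cost at $u^*$ in the direction $\eta$ vanishes. Together with (1.2), this gives
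$$
0=\int_0^T\big(\langle C^*Cx^*+z,\xi\rangle+\langle K^*Ku^*+v,\eta\rangle\big)\,dt
=\int_0^T\langle B^*p+K^*Ku^*+v,\eta\rangle\,dt .
$$
Thus $B^*p+K^*Ku^*+v=0$ almost everywhere. By (3.1) and $Ax_e+Bu_e=0$, system (3.2) holds with $q=p+w$. ∎

### 3.3 Proof of Theorem 2

Let $y,r,q$ be as in Lemma 4. Put $g=\|Cy\|^2+\|Kr\|^2$ and $\varphi=\langle y,q\rangle$, and define
$$
\alpha(t)=e^{-\omega t}\|y(0)\|^2+\int_0^te^{-\omega(t-s)}g(s)\,ds,\qquad
\beta(t)=e^{-\omega(T-t)}\|w\|^2+\int_t^Te^{-\omega(s-t)}g(s)\,ds .
$$
Since $g$ is continuous, these definitions and (1.2), applied to (3.2), give
$$
\alpha'=-\omega\alpha+g,\qquad \beta'=\omega\beta-g,\qquad \varphi'=\langle Br,q\rangle-\|Cy\|^2=-g. \tag{3.3}
$$

*Step 1: $\alpha$ and $\beta$ bound $y$ and $q$.* Rewrite (3.2) as
$$
\dot y=(A+LC)y+(Br-LCy),\qquad -\dot q=(A+BF)^*q+(C^*Cy+F^*K^*Kr).
$$
Both source terms have norm at most $\sqrt{\gamma g}$, where
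$$
\gamma=m^{-2}\|B\|^2+\|L\|^2+\|C\|^2+\|K\|^2\|F\|^2 .
$$
By (2.3) and the Cauchy–Schwarz inequality,
$$
\|y(t)\|^2\le N^2\Big(e^{-\omega t}\|y(0)\|+\int_0^te^{-\omega(t-s)}\sqrt{\gamma g(s)}\,ds\Big)^2
\le N^2\Big(e^{-\omega t}+\frac\gamma\omega\Big)\alpha(t).
$$
The same estimate applies to $q$ in reversed time. With $c=N^2(1+\gamma/\omega)$, we obtain
$$
\|y\|^2\le c\alpha,\qquad \|q\|^2\le c\beta,\qquad |\varphi|\le c\sqrt{\alpha\beta}. \tag{3.4}
$$

*Step 2: splitting $\alpha+\beta$.* Write $\alpha+\beta=V+W$, where
$$
V=2\alpha-\beta+3\varphi,\qquad W=2\beta-\alpha-3\varphi .
$$
By (3.4), $3|\varphi|$ is at most $\beta+\frac94c^2\alpha$, and also at most $\alpha+\frac94c^2\beta$. Therefore
$$
V\le\kappa\alpha,\qquad W\le\kappa\beta,\qquad\text{where }\kappa=2+\tfrac94c^2. \tag{3.5}
$$
When we differentiate $V$ and $W$ using (3.3), the terms in $g$ cancel. With $k=\omega/\kappa$,
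$$
V'=-2\omega\alpha-\omega\beta\le-2kV,\qquad W'=2\omega\beta+\omega\alpha\ge2kW .
$$
So $e^{2kt}V(t)$ is nonincreasing and $e^{-2kt}W(t)$ is nondecreasing, whatever the signs of $V$ and $W$. By (3.5), $V(0)\le\kappa\|y(0)\|^2$ and $W(T)\le\kappa\|w\|^2$. Hence
$$
\|y(t)\|^2+\|q(t)\|^2\le c\big(V(t)+W(t)\big)\le c\kappa\Big(e^{-2kt}\|x_0-x_e\|^2+e^{-2k(T-t)}\|w\|^2\Big).
$$
Since $\|r\|\le m^{-2}\|B\|\,\|q\|$, this proves (2.4) with $M=(1+m^{-2}\|B\|)\sqrt{c\kappa}$.

Estimate (2.4) gives the exponential bound of Definition 1 on every bounded set of initial states. Its right-hand side has integral at most $M(\|x_0-x_e\|+\|w\|)/k$ over $[0,T]$. Dividing by $(b-a)T$ gives the integral turnpike property. ∎

**Remark 5.** The difficulty of the two-point problem (3.2) is that $q(0)$ and $y(T)$ are unknown. The term $-\beta$ in $V$ absorbs the pairing, so $V(0)$ is bounded above in terms of $y(0)$ alone. The term $-\alpha$ does the same for $W(T)$. This is why no separate estimate of the unknown boundary values is needed.

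## 4 Applications

The generator enters $M$ and $k$ only through (2.3). These constants are therefore uniform over families of systems with common bounds, a question studied for singular limits in [11].

**Example 6** (Vanishing viscosity)**.** Let $\mathcal H=L^2(0,1)$ and $A_\varepsilon h=\varepsilon h''-h'$ on $H^2(0,1)\cap H_0^1(0,1)$, with $0<\varepsilon\le\frac12$. Fix $B,C,K,z,v$ as in Section 1. For classical solutions of $\dot h=A_\varepsilon h$, integration by parts gives
$$
\frac{d}{dt}\int_0^1e^{-s}|h|^2\,ds=-2\varepsilon\int_0^1e^{-s}|h'|^2\,ds-(1-\varepsilon)\int_0^1e^{-s}|h|^2\,ds .
$$
By density, (2.3) holds with $F=0$, $L=0$, $N=\sqrt e$ and $\omega=\frac14$. Thus (2.4) holds with $M$ and $k$ independent of $\varepsilon$, where $x_e,u_e,w$ are those of the problem with viscosity $\varepsilon$.

## 5 Conclusions

For stabilizable and detectable systems with bounded control and observation operators and a coercive control weight, the turnpike theorem of [13] follows from the first-order conditions and two scalar differential inequalities. The proof also estimates the adjoint state and separates the contributions of the two ends of the time interval. The rate $k$ is explicit, but we do not claim that it is optimal.

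## Appendix A. The duality identity for mild solutions

By the semigroup property, the formulas (1.1) remain valid on $[a,b]$ with $a,b$ in place of $0,T$. Insert the formula for $y$ into $\langle y(b),q(b)\rangle+\int_a^b\langle y,h\rangle\,dt$, and the formula for $q$ into $\langle y(a),q(a)\rangle+\int_a^b\langle f,q\rangle\,dt$. By Fubini's theorem, both expressions equal
$$
\begin{aligned}
&\langle\mathcal T_{b-a}y(a),q(b)\rangle+\int_a^b\langle\mathcal T_{b-s}f(s),q(b)\rangle\,ds\\
&\qquad+\int_a^b\langle\mathcal T_{t-a}y(a),h(t)\rangle\,dt+\iint_{a\le s\le t\le b}\langle\mathcal T_{t-s}f(s),h(t)\rangle\,ds\,dt .
\end{aligned}
$$
This proves (1.2). ∎
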